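\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}

\title{Coverage of Sequential Likelihood Mixing via Positive Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential likelihood mixing \citep{kirschner2025} turns any sequence of mixing
distributions into an anytime-valid confidence sequence. We give a self-contained
proof of this guarantee that consists of one conditional expectation and the
inequality $a^+\ge a$. The proof tracks the margin by which the true parameter is
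covered, and shows that the expected margin cannot decrease. It needs no maximal
inequality, stopping time or change of measure. It applies to every realizable
model, with adaptive covariates and data-dependent mixing. The same computation
gives a direct proof of Ville's inequality and of its recent extension to moving
boundaries.
\end{abstract}

\section{Introduction}

A learner that selects its own measurements, and decides from the data when to
stop, needs error bars that hold at all times simultaneously. Likelihoods provide
a general way to build them. Let $p_s(y|\theta)$ be the model density of the $s$-th
observation, and let $L_t(\theta)=-\sum_{s=1}^t\log p_s(y_s|\theta)$. Before seeing
$y_s$, the learner chooses a distribution $\mu_{s-1}$ on the parameter space
$\Theta$. After $t$ rounds it reports
\begin{equation}\label{eq:set}
C_t=\{\theta\in\Theta: L_t(\theta)\le\beta_t(\delta)\},\qquad
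\beta_t(\delta)=\log\frac1\delta-\sum_{s=1}^t\log\int p_s(y_s|\nu)\,d\mu_{s-1}(\nu).
\end{equation}
The main theorem of \citet[Section 2.3]{kirschner2025} states that, with
probability at least $1-\delta$, all of these sets contain the true parameter.
Their Bayesian, variational and regret-based confidence sets follow from it.

Their proof obtains uniformity in time by citing Ville's inequality. The usual
proof of that inequality bounds the probability of \emph{failure} from above. It
locates the first failure, stops a process there, and shows that stopping is
harmless. We instead bound the probability of \emph{coverage} from below, using
the following observation.
\begin{quotation}
\emph{The true parameter starts with a margin of $1-\delta$ and is excluded
exactly when its margin turns negative. Discarding negative values can only raise
an average.}
\end{quotation}
The margin is at most one. Its average can therefore stay at or above $1-\delta$
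only if the outcomes that were never discarded have probability at least
$1-\delta$.

\paragraph{Related Work}
Time-uniform bounds for likelihood ratios are due to \citet{ville1939},
\citet{wald1945} and \citet{robbins1970}. \citet[Proposition 2.1]{clerico2025}
state the coverage guarantee for general predictive densities, again with a proof
by Ville's inequality. The closest earlier argument known to us is the proof of
that inequality by switching a supermartingale to a constant
\citep[Section II-2]{neveu1975}. Our process is one minus the switched process, so
the process itself is not new. The monotonicity of its mean is also implicit in
the exact Ville identity of \citet{delapena2026}. Replacing first-passage arguments
by positive parts is familiar from the proof of the maximal ergodic theorem by
\citet{garsia1965}. Appendix~\ref{sec:literature} gives more detail.

\paragraph{Contributions}
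Our contribution is a shorter derivation of a known theorem. A single integral
replaces both the verification that the likelihood ratio is a supermartingale and
the argument that it may be stopped. Section~\ref{sec:proof} contains the whole
proof, and Section~\ref{sec:compare} compares it with the earlier ones.
Section~\ref{sec:applications} recovers the derived confidence sets. It also uses
the same computation to shorten the proof of the moving-boundary inequality of
\citet{koolen2025}.

\section{Coverage via Positive Parts}

We work in the model of \citet{kirschner2025}. In round $t$ a covariate $x_t$ is
revealed, the learner commits to $\mu_{t-1}$, and then $y_t$ is observed. The
covariates may depend on the past in any way.

\paragraph{Setting}
Covariates, observations and parameters take values in arbitrary measurable
spaces. The model is a jointly measurable family $p_\theta(y|x)$ of probability
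densities with respect to a $\sigma$-finite measure $\xi$, and
$p_t(y|\theta)=p_\theta(y|x_t)$. The information available just before $y_t$ is
$\cF_t=\sigma(x_1,y_1,\dots,x_{t-1},y_{t-1},x_t)$. A \emph{mixing sequence}
$\mu_0,\mu_1,\dots$ consists of random probability measures on $\Theta$ such that
$\mu_{t-1}$ is $\cF_t$-measurable. This includes all $\cF_t$-adapted sequences, as
well as Bayesian posteriors.

\begin{assumption}[Realizability]\label{a:real}
For some $\theta^*\in\Theta$ and all $t\ge1$, the conditional density of $y_t$ given
$\cF_t$ is $p_t:=p_t(\cdot|\theta^*)$. That is,
\begin{equation}\label{eq:real}
\bE[h(y_t)\mid\cF_t]=\int h\,p_t\,d\xi
\end{equation}
for every $h\ge0$ that is a jointly measurable function of $y$ and the past $\cF_t$.
\end{assumption}

The learner's prediction is $q_t(y)=\int p_t(y|\nu)\,d\mu_{t-1}(\nu)$, and
$\int q_t\,d\xi=1$ by Tonelli's theorem. By \eqref{eq:real}, almost surely
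$p_t(y_t)>0$ and $q_t(y_t)<\infty$ for all $t$. We may therefore set $q_t/p_t=0$
wherever $p_t=0$ or $q_t=\infty$. We write $a^+=\max(a,0)$ and $\log0=-\infty$.

\paragraph{Confidence Sequences}
Fix $\delta\in(0,1)$. Sets $C_1,C_2,\dots$ form a \emph{$(1-\delta)$-confidence
sequence} if $\bP[\theta^*\in C_t\text{ for all }t\ge1]\ge1-\delta$.

\subsection{The Coverage Margin}\label{sec:proof}

Let $S_t=\prod_{s=1}^t q_s(y_s)/p_s(y_s)$, with $S_0=1$. Exponentiating
\eqref{eq:set} shows that, almost surely, $\theta^*\in C_t$ if and only if the
\emph{margin} $1-\delta S_t$ is non-negative. Let $A_t$ be the event that the margin
is non-negative at all times $0,\dots,t$. Put $W_0=1-\delta$, and for $t\ge1$ put
\[
W_t:=\one_{A_t}(1-\delta S_t)=\one_{A_{t-1}}(1-\delta S_t)^+ .
\]
Both $A_{t-1}$ and $S_{t-1}$ are $\cF_t$-measurable. Using \eqref{eq:real}, then
$a^+\ge a$, and then $\int p_t\,d\xi=\int q_t\,d\xi=1$, we get
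\begin{equation}\label{eq:key}
\bE[W_t\mid\cF_t]
=\one_{A_{t-1}}\int(p_t-\delta S_{t-1}q_t)^+\,d\xi
\;\ge\;\one_{A_{t-1}}\int(p_t-\delta S_{t-1}q_t)\,d\xi
=W_{t-1}.
\end{equation}
Since $\one_{A_t}\ge W_t$, taking expectations gives
\[
\bP[A_t]\ge\bE[W_t]\ge\bE[W_{t-1}]\ge\dots\ge W_0=1-\delta .
\]
The events $A_t$ decrease, so their intersection has probability at least
$1-\delta$. This completes the proof of the following theorem.

\begin{theorem}[Sequential Likelihood Mixing; \citealp{kirschner2025}]\label{thm:main}
Under Assumption~\ref{a:real}, for every mixing sequence and every
$\delta\in(0,1)$, the sets
\[
C_t=\Big\{\theta\in\Theta: L_t(\theta)\le\log\frac1\delta
-\sum_{s=1}^t\log\int p_s(y_s|\nu)\,d\mu_{s-1}(\nu)\Big\}
\]
form a $(1-\delta)$-confidence sequence.
\end{theorem}

The densities need not have a common support. The first equality in
\eqref{eq:key} uses $(1-cq/p)^+p=(p-cq)^+$ for $c\ge0$, and both sides vanish when
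$p=0$. In contrast, $S_t$ can fail to be a martingale when the supports differ: if
$p_t$ and $q_t$ are uniform on $[0,1]$ and $[0,2]$, then $S_t=2^{-t}$. There is also
no integrability to check, because $0\le W_t\le1$. Finally, the proof is unchanged
for any larger filtration under which \eqref{eq:real} holds. This covers
randomized choices of $\mu_{t-1}$, such as posterior sampling.

\subsection{Comparison with Earlier Proofs}\label{sec:compare}

We compare complete arguments, in which Ville's inequality is proved if it is
used. All of them, including ours, use that $q_t$ is a density and pass from finite
to infinite time. Beyond that, the proofs known to us take the following steps.

\begin{itemize}
\item \textbf{Stopping} \citep[e.g.,][]{howard2020,delapena2026}. Show that $S_t$
is a supermartingale, and introduce the first failure time $\tau$. Prove
$\bE[S_{\tau\wedge t}]\le1$, by optional stopping or by expanding the stopped
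process into its increments. Then apply Markov's inequality.

\item \textbf{Switching} \citep{neveu1975}. Show that $S_t$ is a supermartingale.
Prove that switching to a smaller supermartingale at a stopping time preserves this
property. Switch to the constant $1/\delta$ at $\tau$, and compare the result with
the indicator of failure.

\item \textbf{Change of measure} \citep{wald1945,robbins1970}. Construct a second
law $\mathbb{Q}$ for the data stream, with observations drawn from $q_t$ and with
the same mechanism for the covariates. Identify $S_t$ as the likelihood ratio of
the two laws. Show $\bP[\tau=t]\le\delta\,\mathbb{Q}[\tau=t]$, and sum over $t$.

\item \textbf{Backward induction} (in the manner of \citealp{dubins1965}). Show
that $S_t$ is a supermartingale, and fix a horizon. Strengthen the claim to a bound
on the conditional probability of failure from every intermediate time. Induct
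backwards, distinguishing whether the boundary is crossed at the current time.
\end{itemize}

Section~\ref{sec:proof} needs no preliminary result about $S_t$, no stopping time,
no second law and no fixed horizon. The pointwise bound $W_t\le\one_{A_t}$ plays the
role of Markov's inequality. All the other steps above are replaced by dropping the
positive part in \eqref{eq:key}.

\section{Applications and Connections}\label{sec:applications}

Nothing in this section is needed for Theorem~\ref{thm:main}. We first recall its
consequences, and then apply the margin argument beyond likelihood ratios.

\subsection{Bayesian, Variational and Regret-Based Confidence Sets}

The other confidence coefficients of \citet{kirschner2025} arise by choosing the
mixing sequence and by enlarging $\beta_t(\delta)$. The reductions are theirs. We
include them to show that they need no further time-uniform argument.

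\begin{corollary}[Derived Confidence Sequences]
Under Assumption~\ref{a:real}, the sets
$\{\theta:L_t(\theta)\le\log\frac1\delta+b_t\}$ form a $(1-\delta)$-confidence
sequence for each of the following choices.
\begin{enumerate}
\item[(i)] $b_t=-\sum_{s=1}^t\log p_s(y_s|\hat\theta_{s-1})$, where each estimator
$\hat\theta_{s-1}$ is $\cF_s$-measurable.
\item[(ii)] $b_t=-\log m_t$, where $m_t=\int e^{-L_t}d\mu_0$ for a fixed prior $\mu_0$.
\item[(iii)] $b_t=\int L_t\,d\rho_t+\KL(\rho_t\|\mu_0)$, for a fixed prior $\mu_0$ and
data-dependent distributions $\rho_t$ for which this expression is defined.
\item[(iv)] $b_t=\inf_\theta L_t(\theta)+B_t$, provided that some mixing sequence
almost surely satisfies the regret bound
$-\sum_{s=1}^t\log q_s(y_s)\le\inf_\theta L_t(\theta)+B_t$ for all $t$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), let $\mu_{s-1}$ be the point mass at $\hat\theta_{s-1}$.

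For (ii), let $d\mu_t=e^{-L_t}d\mu_0/m_t$ if $0<m_t<\infty$, and $\mu_t=\mu_0$
otherwise. If $0<m_{t-1}<\infty$, then $m_t=m_{t-1}q_t(y_t)$. If $m_{t-1}=0$, then
$m_t=0$. By induction, $m_t=\prod_{s=1}^tq_s(y_s)<\infty$ almost surely, so these
are the sets of Theorem~\ref{thm:main}.

For (iii), it suffices to show $-\log m_t\le b_t$, and we may assume $b_t<\infty$.
Then $u=d\rho_t/d\mu_0$ exists, and Jensen's inequality gives
\[
-\log m_t\le-\log\int\frac{e^{-L_t}}{u}\,d\rho_t\le\int(L_t+\log u)\,d\rho_t=b_t .
\]

In (iv), the sets contain those of Theorem~\ref{thm:main} by hypothesis.
\end{proof}

\subsection{Ville's Inequality and Moving Boundaries}

\citet{koolen2025} extend Ville's inequality to supermartingales with a falling
lower bound and a rising threshold. Their proof applies the classical inequality to
an auxiliary supermartingale, which is built from an extremal example and depends
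on all future values of both boundaries. With the margin argument, it is enough to
measure the distance to the threshold in units of the current gap between the
boundaries.

\begin{theorem}[Moving Boundaries; \citealp{koolen2025}, Theorem 2.1(a)]\label{thm:moving}
Let $(f_t)_{t\ge0}$ and $(g_t)_{t\ge0}$ be non-decreasing real sequences with
$f_0+g_0>0$. Let $(M_t)_{t\ge0}$ be a supermartingale for a filtration $(\cG_t)$,
with $M_t\ge-f_t$ for all $t$. Then
\[
\bP[M_t<g_t\text{ for all }t\ge0]\ge\frac{g_0-\bE[M_0]}{g_0+f_0}\prod_{t=1}^\infty c_t,
\qquad\text{where } c_t=\frac{g_t+f_{t-1}}{g_t+f_t}\in(0,1].
\]
\end{theorem}

\begin{proof}
Let $A_t=\{M_s<g_s\text{ for all }s\le t\}$ and
$W_t=\one_{A_t}(g_t-M_t)/(g_t+f_t)$, so that $0\le W_t\le\one_{A_t}$. For $t\ge1$ we
have $W_t=\one_{A_{t-1}}(g_t-M_t)^+/(g_t+f_t)$. Dropping the positive part gives
\[
\bE[W_t\mid\cG_{t-1}]\ge\one_{A_{t-1}}\frac{g_t-M_{t-1}}{g_t+f_t}
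=c_t\one_{A_{t-1}}\Big(1-\frac{M_{t-1}+f_{t-1}}{g_t+f_{t-1}}\Big)\ge c_tW_{t-1},
\]
where the last step uses $M_{t-1}+f_{t-1}\ge0$ and $g_t\ge g_{t-1}$. Hence
$\bP[A_t]\ge c_1\cdots c_t\,\bE[W_0]$. Dropping the positive part in
$W_0=(g_0-M_0)^+/(g_0+f_0)$ and letting $t\to\infty$ finishes the proof.
\end{proof}

The comparison of $g_t$ with $g_{t-1}$ is the same as in Lemma 2.2 of
\citet{koolen2025}. The saving is that neither their auxiliary supermartingale nor
the classical inequality is needed. The latter now follows: take $f_t=0$ and
$g_t=a\in(0,\alpha)$, and let $a\uparrow\alpha$, to get
$\bP[\sup_tM_t\ge\alpha]\le\bE[M_0]/\alpha$. This also supplies the time-uniform
step in the misspecified and tempered constructions of \citet{kirschner2025}.

\section{Conclusion}

Sequential likelihood mixing covers the true parameter because
$\int(p-cq)^+d\xi\ge1-c$ for any two probability densities $p,q$ and any $c\ge0$.
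Applied once per round, this inequality keeps the expected margin on the covered
outcomes at or above $1-\delta$. The classical proofs are already short, and the
gain here lies in the steps and prerequisites removed. The guarantee can be proved
in full, in a few lines, as soon as conditional densities have been defined.

\appendix

\section{Related Literature}\label{sec:literature}

\paragraph{Likelihood Ratio Confidence Sequences}
\citet{wald1945} bounds the error of sequential tests by comparing two laws on the
event of rejection. \citet{robbins1970} applies this comparison to mixtures and
obtains confidence sequences. \citet{wasserman2020} use running plug-in
estimators. \citet{kirschner2025} and \citet{clerico2025} develop, in parallel, the
version with data-dependent mixtures and its connection to regret bounds.

\paragraph{Switched and Truncated Processes}
The process $1-W_t$ of Section~\ref{sec:proof} equals $\delta S_t$ before the first
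failure and equals one from then on. Up to scaling, it is the process in the
switching proof of \citet{neveu1975}, and \eqref{eq:key} says that $W_t$ is a
submartingale. Passing from $1-W_t$ to $W_t$ turns the switch into a positive part,
which is why no switching lemma is needed. \citet{fischer2024} truncate at the
boundary for a different purpose, namely to gain power by avoiding overshoot.

\paragraph{Pathwise Inequalities and Exact Identities}
\citet{acciaio2013} derive Doob's inequalities by taking expectations in
deterministic inequalities that involve a sum of weighted increments. For Ville's
inequality, the corresponding sum is the expansion of the stopped process.
\citet[Theorem 2.1]{delapena2026} use this expansion to account exactly for the
slack in the bound. Up to the convention at the boundary, their identity can be
rearranged as $\bE[W_t]=1-\delta+\delta(V_t+D_t)$. Here $V_t$ is the expected
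overshoot by time $t$, and $D_t$ is the expected cumulative predictable decrease
before crossing. Inequality \eqref{eq:key} discards both terms at once, without
having to define either.

\end{document}
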